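# Lower Bounds for Accelerated Message Passing in Entropy-Regularized MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference in pairwise Markov random fields is often approached by passing messages on an entropy-regularized linear programming (LP) relaxation. Lee, Pacchiano, Bartlett and Jordan (2020) accelerated these algorithms, proved that $O(\epsilon^{-2})$ iterations give an $\epsilon$-optimal point of the LP, and asked whether their guarantees are tight. In this paper, we determine how far the exponent can be lowered by returning a better iterate. A random iterate needs only $O(\epsilon^{-4/3})$ iterations, and this exponent is optimal: on three-label models of polylogarithmic size, with high probability, none of the first $\epsilon^{-4/3+\sigma}$ iterates is $\epsilon$-optimal, for any fixed $\sigma>0$. We also show that the last iterate, which the algorithms return, is strictly slower and needs $\epsilon^{-3/2+\sigma}$ iterations. The lower bounds hold for edge and star message passing at every level of regularization.

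## 1. Introduction

MAP inference asks for the most probable configuration of a graphical model. The problem is NP-hard, so it is commonly relaxed to an LP over the local polytope. An entropy penalty makes the dual of this LP smooth, and exact minimization over a block of dual variables becomes a message passing update.

Lee et al. (2020) added Nesterov momentum to these updates, obtaining the algorithms Accel-EMP and Accel-SMP. Both compute pseudo-marginals from the final dual iterate and project them onto the local polytope. The dual objective becomes $\epsilon$-accurate after $O(1/\epsilon)$ iterations, but the guarantee for the primal output needs $O(1/\epsilon^2)$. One might hope that a sharper analysis would bring the primal rate down to $O(1/\epsilon)$. We show that it cannot.

### 1.1. Related Work

**MAP Inference.** Meshi et al. (2012) gave rates for smooth message passing on the regularized problem, and Lee et al. (2019) gave rounding guarantees. Voráček and Werner (2024) proved convergence of unregularized schemes to fixed points. Full-gradient acceleration with *averaged* primal iterates attains $O(1/\epsilon)$ (Nesterov, 2005), so our bounds concern the price of reading the answer from a single iterate. We know of no earlier lower bound for accelerated message passing. The idea of encoding linear equations in three-label models is due to Průša and Werner (2015).

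**Gradient Norms of Accelerated Methods.** The dual gradient measures primal infeasibility. For Nesterov's deterministic method, Taylor et al. (2017) observed numerically that the smallest gradient norm decays as $K^{-3/2}$ and the last as $K^{-1}$. Kim and Fessler (2018) proved the first rate. Lin et al. (2022) obtained an $\epsilon^{-4/3}$ bound for an accelerated Sinkhorn algorithm. Our upper bound is a routine adaptation of this line of work.

The closest lower bound is that of Du (2026), who attains the $K^{-3/2}$ rate with a piecewise quadratic function in dimension $K-4$. Vernimmen and Glineur (2026) bound last iterates using Huber-type functions with a slope and a threshold, and the first stage of our construction is similar in spirit. These works may choose any smooth convex function. Here the function must be the log-sum-exp dual of a model, and its dimension must be subpolynomial in $K$ so that factors in the graph size cannot absorb the bound. The steps are random exact minimizations, and the quantity to be bounded is the LP error after projection.

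### 1.2. Contributions

We ask for which exponents $a$ the accelerated algorithms can have a guarantee of $\mathrm{poly}(m,d,\|C\|_\infty)\,\epsilon^{-a}$ iterations, where $m$ is the number of edges, $d$ the number of labels and $C$ the cost vector.

| Iterate returned after $K$ iterations | Exponent attained | Exponent necessary |
|---|---|---|
| Best in hindsight | $4/3$ | $4/3$ |
| Random among the last $K^\vartheta/2$, $\frac23\le\vartheta\le1$ | $4/(2+\vartheta)$ | $4/(2+\vartheta)$ |
| Last | $2$ (Lee et al., 2020) | $3/2$ |

The lower bounds are the main contribution. We do not close the gap in the last row.

### 1.3. Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathbb E_k$ conditions on the first $k$ samples. In the lower bounds, $\epsilon\to0$ and the models have $O(\log^2(1/\epsilon))$ edges. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(1/\epsilon)$. Both $x\ll y$ and $x=o(y)$ denote a *polynomial* gap: $|x|=O(\epsilon^c y)$ for a fixed $c>0$. An event is *likely* if its probability is $1-O(\log^{-2}(1/\epsilon))$.

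## 2. Accelerated Methods for MAP Inference

### 2.1. The Smooth Dual

Let $(V,E)$ have $n$ vertices, none isolated, and $m$ edges. Write $N_i$ for the edges at $i$. A pseudo-marginal $\mu$ assigns a distribution on labels to each vertex and a distribution on label pairs to each edge. Its slack $\nu$ has blocks $\nu_{e,i}=S_{e,i}-\mu_i$, where $S_{e,i}$ is the marginal of $\mu_e$ at $i$. The local polytope $\mathbb L_2$ consists of the pseudo-marginals with zero slack, and $\mathrm{OPT}=\min_{\mu\in\mathbb L_2}\langle C,\mu\rangle$.

Let $\eta$ be the regularization parameter. After multiplying the dual variables and objective by $\eta$, the dual problem is to minimize

$$
f(u)=\sum_{i}\log\sum_x e^{-\eta C_i(x)+\sum_{e\in N_i}u_{e,i}(x)}+\sum_{e=ij}\log\sum_{x,x'}e^{-\eta C_e(x,x')-u_{e,i}(x)-u_{e,j}(x')}.
$$

Normalizing the summands gives a pseudo-marginal $\mu^u$ with slack $\nu(u)=-\nabla f(u)$. Adding a constant to $u_{e,i}$ changes nothing, so we work in the space $\mathcal N$ where each $u_{e,i}$ sums to zero.

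The map $\mathsf{Proj}$ repairs the edge marginals by the method of Altschuler et al. (2017) and keeps the vertex marginals. Define

$$\mathrm{err}(u)=\langle C,\mathsf{Proj}(\mu^u)\rangle-\mathrm{OPT}.$$

Proposition 4 of Lee et al. (2020) states that

$$
\mathrm{err}(u)\le\|C\|_\infty\Big(16(m+n)d\max_{e,i}\|\nu_{e,i}\|_1+4\sum_{e,i}\|\nu_{e,i}\|_1\Big)+\frac{(n+2m)\log d}{\eta}.\tag{1}
$$

### 2.2. Accelerated Message Passing

Each iteration samples a block $b$ with probability $q_b$.

- In Accel-EMP, a block is a pair $(e,i)$, with $q_b=1/(2m)$ and $\gamma=8m^2$.
- In Accel-SMP, a block consists of all pairs at a vertex $i$, with $q_b=|N_i|/(2m)$ and $\gamma=16m^2/\min_j|N_j|$.

Let $a_{-1}=1$, let $a_k>0$ solve $a_k^2-a_k=a_{k-1}^2$, and put $A_k=a_{k-1}^2$. Then $a_k\ge(k+3)/2$ and $a_k=k/2+O(\log(k+2))$. Starting from $u_0=v_0=0$, the iteration is

$$
y_k=u_k+\frac{v_k-u_k}{a_k},\qquad u_{k+1}=y_k+s_k,\qquad v_{k+1}=v_k+\frac{a_k}{\gamma}G_k.\tag{2}
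$$

Here $G_k$ is the sampled block of $\nu_k:=\nu(y_k)$ divided by $q_b$, so $\mathbb E_kG_k=\nu_k$. The step $s_k$ minimizes $f$ over that block. Up to additive constants, its entries are

$$\tfrac12\log\frac{S_{e,i}}{\mu_i}\quad\text{(EMP)},\qquad \log S_{e,i}-\frac{\log(\mu_i\prod_{e'\in N_i}S_{e',i})}{|N_i|+1}\quad\text{(SMP)}.$$

Iteration (2) is the one analyzed in the proofs of Lee et al. (2020). Their pseudocode instead copies unsampled blocks from $u_k$ and has different step sizes for $v_k$. We make no claim about that variant.

The Hessian of log-sum-exp is at most $\frac12I$. Hence the diagonal block of $\nabla^2f$ at $b$ has norm at most $1$ for EMP and $(|N_i|+1)/2$ for SMP. Both are at most $\gamma q_b^2/2$, which gives

$$f(u_{k+1})\le f(y_k)-\|G_k\|^2/\gamma.\tag{3}$$

In terms of the momentum $P_k=y_k-u_k$, iteration (2) implies

$$A_{k+1}u_{k+1}=A_ku_k+a_kv_k+a_k^2s_k,\tag{4}$$

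$$P_{k+1}=\frac{a_k}{a_{k+1}}\Big(P_k+\frac{G_k}{\gamma}-\frac{P_k+s_k}{a_k}\Big),\qquad y_{k+1}=y_k+s_k+P_{k+1}.\tag{5}$$

The following is the usual potential inequality, with its gradient term retained. Omitted proofs appear in the appendices.

**Lemma 1.** *For fixed $u^\circ$, let $\Psi_k=A_k(f(u_k)-f(u^\circ))+\frac\gamma2\|v_k-u^\circ\|^2$. Then*

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac{a_k^2}{2\gamma}\mathbb E_k\|G_k\|^2.$$

The proof uses only convexity and (3). It therefore applies to each connected component separately, with $s_k=G_k=0$ when another component is sampled.

## 3. Constructing Hard Instances

We first give the intuition, viewing the iterate as a particle with inertia (Su et al., 2016). The particle slides down a very gentle slope until, near iteration $k_0$, it has speed $p$ and hits a wall. The collision excites an oscillation of frequency $\omega$, which causes primal error about $\omega p$ and lasts about $\omega^{-2}$ iterations. Bounded costs allow the particle to travel a distance $1/\epsilon$, so $p\approx1/(\epsilon k_0)$. With $\omega\approx k_0^{-1/2}$, the error exceeds $\epsilon$ until $k_0\approx\epsilon^{-4/3}$.

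Throughout this section, $\eta\ge1/(10\epsilon)$ and the labels are $\{1,2,3\}$.

### 3.1. Encoding Linear Equations

An *equation* $\mu_i(I)=\mu_j(J)$ is an edge $e=ij$ whose *allowed* pairs are $(I\times J)\cup(I^c\times J^c)$. The other pairs are *forbidden*. All vertex labels are allowed.

Let $\phi_e\in\mathcal N$ equal the centered indicator of $I$ on block $(e,i)$, minus the centered indicator of $J$ on block $(e,j)$, and zero elsewhere. Then $\|\phi_e\|^2=4/3$, and every pseudo-marginal satisfies

$$\langle\phi_e,\nu\rangle=\mu_j(J)-\mu_i(I)+\mu_e(I\times J^c)-\mu_e(I^c\times J).\tag{6}$$

Write $t_i=\mu_i(3)-\frac13$. We use two kinds of triangles.

- A *halving triangle* from $i$ to $j$ has the equations $\mu_i(1)=\mu_j(3)$, $\mu_i(2)=\mu_{j'}(3)$ and $\mu_{j'}(3)=\mu_j(3)$. Half their sum is $t_j=-t_i/2$.
- A *pinning triangle* has $\mu_i(3)=\mu_j(\{1,2\})$ on each edge. Half a signed sum gives $t_i=1/6$.

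An *arm* of height $h$ starts at a root, passes through $h$ consecutive halving triangles, and continues along a path of $\ell$ equations $\mu_i(3)=\mu_j(3)$. Here $\ell$ is a large absolute constant.

Our *gadget* has three arms that end at a common hub. Arm 0 has even height $h_0$ and an unconstrained root $o$. Arms 1 and 2 have heights $h_1$ and $h_1+1$, with $h_1$ odd, and each of their roots lies in a pinning triangle. The maximum degree is four.

Combining the equations of arm $j$ gives a vector $\Gamma_j=\sum_e\alpha_e\phi_e$. Its coefficients are $1$ on the path and decrease geometrically in magnitude toward the root. Thus the $\Gamma_j$ are orthogonal and $\|\Gamma_j\|^2=\frac43\ell+O(1)$. For pseudo-marginals supported on allowed entries,

$$
\langle\Gamma_0,\nu\rangle=t_{\rm hub}-2^{-h_0}t_o,\quad
\langle\Gamma_1,\nu\rangle=t_{\rm hub}+\tfrac16 2^{-h_1},\quad
\langle\Gamma_2,\nu\rangle=t_{\rm hub}-\tfrac1{12}2^{-h_1}.\tag{7}
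$$

Let $\mathbf n_X$ be the unit vector along $\Gamma_1-\Gamma_2$. Let $\bar\Gamma$ be the convex combination of $\Gamma_1,\Gamma_2$ orthogonal to $\mathbf n_X$, and let $\mathbf n_z$ be the unit vector along $\bar\Gamma-\Gamma_0$. By (7),

$$\langle\mathbf n_X,\nu\rangle=\rho,\qquad\langle\mathbf n_z,\nu\rangle=\omega_0t_o+\text{const},\tag{8}$$

where $\rho=\Theta(2^{-h_1})$ and $\omega_0=\Theta(2^{-h_0})$ are positive. We always take $\rho\ll\omega_0$.

Decompose $u=X\mathbf n_X+z\mathbf n_z+r$ orthogonally, and set $\zeta=\omega_0z$. Superscripts $X,z,r$ denote these components of other vectors. Let $B$ be the slack map on perturbations $\Delta$ that are supported on allowed entries and sum to zero at each vertex and edge.

**Lemma 2.** *Every $\nu\in\mathcal N$ with $\nu^X=0$ equals $B\Delta$ for some $\Delta$ with $\|\Delta\|=\tilde O(\|\nu\|+|\nu^z|/\omega_0)$. Moreover, $B^\top u$ depends only on $(\zeta,r)$, and $\|B^\top u\|=\tilde\Theta(|\zeta|+\|r\|)$.*

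### 3.2. Choosing the Costs

Set $t_o=t_{\rm hub}=0$, propagate the equations from the roots, and give labels 1 and 2 equal mass at each vertex. Use product couplings within the two allowed rectangles of each edge. On the last edges of arms 1 and 2, use the marginal of the non-hub endpoint on both sides. This gives a pseudo-marginal $\tilde\mu$ with allowed entries at least $1/16$ and slack $O(\rho)$.

By (8) and Lemma 2, a perturbation of size $\tilde O(\rho/\omega_0)$ turns $\tilde\mu$ into a pseudo-marginal $\bar\mu$ with slack exactly $\rho\mathbf n_X$. Its allowed entries are at least $1/18$.

Give each allowed entry the cost $-\eta^{-1}\log\bar\mu$. Give each forbidden entry cost 1, with one exception. The entry $(1,3)$ on the first path edge of arm 1 is the *wall*, and it has cost $R/\eta$, where $1\ll R\ll\eta$.

Let $w_1,w_2$ be the coefficients of that edge's $\phi_e$ in $\mathbf n_X,\mathbf n_z$, and let $w=w_1\mathbf n_X+w_2\mathbf n_z$. The norms of the $\Gamma_j$ give $\|w\|=\Theta(1)$ and

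$$\hat w:=w/\|w\|=\big(\tfrac{\sqrt3}2,\tfrac12\big)+O(1/\ell).\tag{9}$$

**Proposition 1.** *For $\|u\|\le\eta/10$, up to an error $\tilde O(e^{-\eta/2})$ in value and gradient,*

$$f(u)=-\rho X+F(\zeta,r)+\log(1+M(u)),\qquad\log M(u)=\langle w,u\rangle-R+\chi(r).$$

*Here $\chi$ is smooth and $O(1)$-Lipschitz with $\chi(0)=0$, and $F$ is convex with minimum $F(0)=0$. When $|\zeta|+\|r\|\ll1$, the Hessian of $F$ has eigenvalues $\tilde\Theta(1)$, and $U(\zeta)=\min_rF(\zeta,r)$ satisfies*

$$U'(\zeta)=\alpha\zeta+\beta\zeta^2+\tilde O(|\zeta|^3),\qquad\partial_\zeta F=U'(\zeta)+\tilde O(\|\partial_rF\|),\tag{10}$$

*with $\alpha=\tilde\Theta(1)$ and $\beta=\tilde O(1)$. Finally, $\partial_\zeta F=\bar\mu_o(3)-\mu^u_o(3)$.*

We omit the exponentially small error from now on, except in the proof of Lemma 7. With $\bar M=M/(1+M)$, the slack is

$$\nu^X=\rho-w_1\bar M,\qquad\nu^z=-\omega_0\partial_\zeta F-w_2\bar M,\qquad\nu^r=-\partial_rF+O(M).\tag{11}$$

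The primal error can be read from a single vertex.

**Lemma 3.** *If a model has a gadget as a component, then*

$$\mathrm{err}(u)\ge2^{-h_0}\big|\mu^u_o(3)-\tfrac13\big|-O(\rho+m/\eta).$$

*Proof.* The projected point has zero slack and the same marginal at $o$. Expand $\langle\Gamma_2-\Gamma_0,\nu\rangle=0$ using (6). Since $|\alpha_e|\le1$, the forbidden mass on arms 0 and 2 is at least $2^{-h_0}|t_o|-O(\rho)$. This mass has unit cost, and all costs are nonnegative.

On the other hand, repairing two edges of $\tilde\mu$ gives a feasible point of cost $O(\rho+m/\eta)$. Other components contribute nonnegative error. ∎

This proof applies to any repair procedure that keeps the vertex marginals.

## 4. Main Results

All three theorems hold for both Accel-EMP and Accel-SMP.

### 4.1. Upper Bound

**Theorem 1.** *Let $\eta=4(m+n)\log d/\epsilon$ and $1\le W\le K/2$. Draw $k$ uniformly from $\{K-W+1,\dots,K\}$. Then $\mathbb E\,\mathrm{err}(y_k)\le\epsilon$ whenever $K\sqrt W\ge K_0$, for some*

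$$K_0=O\big(m^{9/2}d^2\|C\|_\infty^2\epsilon^{-2}\log d\big).$$

The quantity $K_0$ is the iteration bound of Lee et al. (2020). Taking $W=K/2$ reduces it to $O(K_0^{2/3})$, which is $O(m^3\epsilon^{-4/3})$ for fixed $d$ and $\|C\|_\infty$.

*Proof.* At a minimizer $u^*$ we have $S_{e,i}=\mu_i$. Thus $u^*_{e,i}+\log\mu_i$ has oscillation (maximum minus minimum) at most $2\eta\|C\|_\infty$. Sum over $e\in N_i$ and use $\log\mu_i=-\eta C_i+\sum_eu^*_{e,i}+\text{const}$. This gives the same bound for the oscillation of $\log\mu_i$. Hence $\|u^*\|^2\le8md\,\eta^2\|C\|_\infty^2$.

Since $f$ is $\gamma$-smooth, Lemma 1 with $u^\circ=u^*$ gives $\sum_ka_k^2\,\mathbb E\|\nu_k\|^2\le2\gamma^2\|u^*\|^2$. For the random index, therefore,

$$\mathbb E\|\nu_k\|=O\big(\gamma\|u^*\|/(K\sqrt W)\big).$$

By (1), $\mathrm{err}(y_k)\le\epsilon/2+O(md^{3/2}\|C\|_\infty)\|\nu_k\|$, and the claim follows. ∎

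### 4.2. Lower Bounds

Call a model *small* if it has three labels, maximum degree at most four, costs in $[0,1]$ and $O(\log^2(1/\epsilon))$ edges.

**Theorem 2.** *Fix $\sigma>0$. For all sufficiently small $\epsilon$ and every $\eta>0$, there is a small model on which, with probability $1-O(1/\log(1/\epsilon))$,*

$$\min\{\mathrm{err}(u_k),\mathrm{err}(y_k)\}>2\epsilon\qquad\text{for all }k\le\epsilon^{-4/3+\sigma}.$$

No rule for stopping or selecting an iterate can therefore improve the exponent $4/3$. Rules restricted to late iterates are slower.

**Theorem 3.** *Fix $\sigma>0$ and $\vartheta\in[2/3,1]$. For all sufficiently small $\epsilon$, every $\eta>0$ and every $K\le\epsilon^{-4/(2+\vartheta)+\sigma}$, there is a small model on which*

$$\min\{\mathbb E\,\mathrm{err}(u_k),\mathbb E\,\mathrm{err}(y_k)\}>\epsilon\qquad\text{for all }k\in[K-K^\vartheta/2,\,K].$$

*In particular, for every $K\le\epsilon^{-3/2+\sigma}$ there is a small model on which the output $u_K$ is not $\epsilon$-optimal in expectation.*

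We prove both theorems by following the iterates on one gadget. We first locate the collision with the wall, then describe the resulting oscillation. Finally, we combine gadgets whose errors do not vanish at the same time.

Given a target time $k_0$, set

$$p=\frac{\rho k_0}{4\gamma},\qquad R=\frac{w_1pk_0}{2},\qquad\omega=\omega_0\sqrt{\alpha/\gamma},\qquad\kappa=\frac p{\sqrt{k_0}}.$$

The heights $h_1,h_0$ let us prescribe $p,\omega$ up to polylogarithmic factors. Fix a small absolute constant $\delta$ and a window length $W$. We assume

$$
\begin{gathered}
\omega\ll p\ll1,\qquad pk_0\ll1/\epsilon,\qquad\epsilon\ll\omega p,\\
\omega^{-1}+\sqrt{k_0}\ll W\le\delta k_0,\qquad\omega^2W\ll1,\qquad\omega p^2W\ll1.
\end{gathered}\tag{C}
$$

These conditions imply $k_0\le\epsilon^{-3/2}$, $\rho/\omega_0\ll p$ and $1\ll R\ll\eta$.

#### 4.2.1. Approaching the Wall

Let $D(u)=f(u)-f(0)+\langle\nu(0),u\rangle$. This is the sum of the divergences $\mathrm{KL}(\mu^0_c\|\mu^u_c)$ over all vertices and edges $c$.

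**Lemma 4.** *Consider a component of degree at most four on which all entries of $\mu_i$ and $S_{e,i}$ are at least $1/20$ at $u=0$. Let $\varrho=\|\nu(0)\|$. If $K\le\epsilon^{-2}$ and $\varrho K\ll1$, then likely, for all $k\le K$,*

$$D(u_k)+D(y_k)=\tilde O(\varrho^2k^2),\qquad\|u_k\|+\|v_k\|=\tilde O(\varrho k^2).$$

Apply this to a gadget with $K=2k_0$. Let $T$ be the first time its bounds fail, capped at $2k_0$. Before $T$, the iterates have norm $\ll\eta$, and $D=F+\log(1+M)$ up to an exponentially small term. Hence, at $u_k$ and $y_k$,

$$|\zeta|,\ \|r\|,\ \|P_k\|,\ \|\nu_k\|,\ \|G_k\|=\tilde O(p),\qquad M=\tilde O(p^2),\qquad\|s_k\|=O(\|G_k\|).\tag{12}$$

Write $M_k=M(y_k)$, and let $\tau$ be the first $k$ with $M_k\ge\epsilon^{100}$.

**Lemma 5.** *Likely, $\tau<T$, $\tau=k_0+\tilde O(\sqrt{k_0}+1/p)$, and for all $k\le\tau$,*

$$
\|B^\top u_k\|+\|B^\top y_k\|=\tilde O(\kappa),\quad P_k=\frac{pk}{k_0}\mathbf n_X+\tilde O(\kappa),\quad y_k=\frac{pk^2}{2k_0}\mathbf n_X+\tilde O(\kappa k_0).
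$$

#### 4.2.2. Collision and Oscillation

The next lemma controls both the sampling noise and the block minimization steps.

**Lemma 6.** *Condition on a history up to $\tau$ satisfying Lemma 5, and let $T'=\min(T,\tau+W+1)$. Then*

$$\mathbb E\sum_{\tau\le k<T'}\big(\|G_k\|^2+\|\nu_k\|^2+\|P^r_k\|^2\big)\ll p^2.$$

**Proposition 2.** *Likely, every $k\in[\tau,\tau+W]$ with $|\sin\omega(k-\tau)|\ge1/2$ satisfies*

$$\min\{\mathrm{err}(u_k),\mathrm{err}(y_k)\}=\tilde\Omega(\omega p)\gg\epsilon.$$

*Proof.* Let $\xi_k=(G_k-\nu_k)/\gamma$. By Markov's inequality, the sum in Lemma 6 is likely $o(p^2)$. By Doob's inequality, a martingale $\sum L_k\xi_k$ with predictable linear maps of norm $\tilde O(1)$ likely stays $o(p)$ on the window. We use a constant number of such martingales. We work on the intersection of these events with those of Lemmas 4 and 5.

Put $\bar P_k=(P^X_k,P^z_k)$, $z_k=y_k^z$ and $\psi_k=\langle\hat w,y_k\rangle$. By (5),

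$$
\bar P_{k+1}=\bar P_k+\frac{(\nu^X_k,\nu^z_k)}\gamma+(\xi^X_k,\xi^z_k)+O\Big(\frac{\|\bar P_k\|+\|G_k\|}{k_0}\Big),\tag{13}
$$

and $\psi_{k+1}-\psi_k=\langle\hat w,\bar P_{k+1}\rangle+o(p)$.

*The collision.* Let $\tau_1=\tau+\lceil(\omega p)^{-1/2}\rceil$, so that $1/p\ll\tau_1-\tau\ll1/\omega$. Over $[\tau,\tau_1]$, the terms in (11) and (13) other than the wall contribute $o(p)$. Thus

$$\bar P_k=(p,0)-\mathcal I_k\hat w+o(p),\qquad\mathcal I_k:=\frac{\|w\|}{\gamma}\sum_{\tau\le j<k}\bar M_j.$$

Let $p_w=p\hat w_1$ and $\mathcal E_k=\gamma^{-1}e^{\|w\|\psi_k-R}$, so $\mathcal E_\tau=\tilde\Theta(\epsilon^{100})$. By (12),

$$\mathcal I_{k+1}-\mathcal I_k=\|w\|\mathcal E_k(1+\tilde O(p))=\tilde O(p^2),\qquad\psi_{k+1}-\psi_k=p_w-\mathcal I_{k+1}+o(p).$$

It follows that

$$\mathcal E_{k+1}-\mathcal E_k=(\mathcal I_{k+1}-\mathcal I_k)\big(p_w-\tfrac12(\mathcal I_k+\mathcal I_{k+1})+o(p)\big).$$

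Since $\mathcal I_k$ is nondecreasing, summing gives

$$\mathcal E_k-\mathcal E_\tau=\mathcal I_k\big(p_w-\tfrac12\mathcal I_k+o(p)\big).\tag{14}$$

While $\mathcal I_k\le p_w/2$, the quantity $\mathcal E_k\le1$ grows by a factor $e^{\Omega(p)}$ per step. This lasts $\tilde O(1/p)$ steps. While $p_w/2\le\mathcal I_k\le3p_w/2$, equation (14) gives $\mathcal E_k=\Omega(p^2)$, so this also lasts $\tilde O(1/p)$ steps. Afterwards, $\psi_k$ decreases by $\Omega(p)$ per step.

Hence $\psi_{\tau_1}\le\psi_\tau$ and $\mathcal I_{\tau_1}\ge3p_w/2$, and (14) forces $\mathcal I_{\tau_1}=2p_w+o(p)$. By (9),

$$\bar P_{\tau_1}=-p\big(\tfrac12,\tfrac{\sqrt3}2\big)+O(p/\ell),\qquad\omega z_{\tau_1}=o(p).\tag{15}$$

*The oscillation.* We show by induction that $\|\bar P_k\|\le2p$ and $\psi_k\le\psi_\tau$ for the rest of the window. While these bounds hold, $M_k=O(\epsilon^{100})$. Define $Z_k=P_k^z+\mathrm i\omega z_k$. Equations (5), (10), (11) and (13) give

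$$Z_{k+1}=e^{\mathrm i\omega}Z_k-\beta'\omega(\operatorname{Im}Z_k)^2+\xi_k^z+\varepsilon_k,$$

where $\beta'=\tilde O(1)$ and

$$|\varepsilon_k|\le O(p/k_0)+\tilde O(\omega)\big(\|G_k\|+\|\nu_k\|+\omega p+p^3\big).$$

By Cauchy–Schwarz and (C), $\sum|\varepsilon_k|=O(\delta p)$.

We remove the quadratic term by a classical normal form substitution. Choose a linear combination $Q(Z)$ of $Z^2$, $|Z|^2$ and $\overline Z^2$ such that

$$Q(e^{\mathrm i\omega}Z)-e^{\mathrm i\omega}Q(Z)=\beta'\omega(\operatorname{Im}Z)^2.$$

Its coefficients are $\tilde O(1)$, because $|e^{\mathrm ij\omega}-e^{\mathrm i\omega}|\ge\omega/2$ for $j=2,0,-2$. With $Q'$ the real derivative, $Y_k=Z_k+Q(Z_k)$ satisfies

$$Y_{k+1}=e^{\mathrm i\omega}Y_k+\xi^z_k+Q'(e^{\mathrm i\omega}Z_k)\xi^z_k+O(|\varepsilon_k|)+\tilde O(\omega p^3+\|\xi_k\|^2).$$

Multiply by $e^{-\mathrm i\omega(k+1)}$ and sum. The terms linear in $\xi_k$ form a martingale of size $o(p)$, and the remaining errors total $O(\delta p)$. Also $Y_k-Z_k=\tilde O(p^2)$. Combining this with (15), and summing (13) for $P^X$, we obtain

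$$P^X_k=-\frac p2+O(\delta+1/\ell)p,\qquad Z_k=-\frac{\sqrt3}2p\,e^{\mathrm i\omega(k-\tau_1)}+O(\delta+1/\ell)p.\tag{16}$$

The implied constants are absolute, so we fix $\delta$ and $\ell$ to make these errors at most $p/100$. Then $\|\bar P_k\|\le2p$, and

$$\psi_k-\psi_{\tau_1}\le-\frac{\sqrt3}4p\sum_{j=1}^{k-\tau_1}(0.9+\cos\omega j)\le0.$$

The last step holds because the average of $\cos\omega j$ over $1\le j\le t$ is within $\omega$ of $\sin(\omega t)/(\omega t)\ge-1/4$. The estimates at time $k$ used the hypothesis only at earlier times, so the induction closes.

*The error.* By Proposition 1 and $\|\nu_k\|\ll p$,

$$\mu^{y_k}_o(3)-\tfrac13=-\alpha\omega_0z_k+o(p).$$

The same holds at $u_k$, because $\|B^\top P_k\|\ll p$. If $|\sin\omega(k-\tau)|\ge1/2$, then $k\ge\tau_1$ and (16) gives $|\omega z_k|\ge p/3$. Lemma 3 completes the proof. ∎

#### 4.2.3. Covering the Zeros of the Oscillation

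The *twin* of a gadget is a copy in which only $R$ changes, so that the target time becomes $k_0+\pi/(2\omega)$. It has the same frequency $\omega$ and also satisfies (C). Let $\tau'$ be its collision time.

Suppose that

$$\tau'-\tau=\frac{\pi}{2\omega}+o(1/\omega).\tag{17}$$

Then one of $|\sin\omega(k-\tau)|$ and $|\sin\omega(k-\tau')|$ is always at least $1/2$. On the events of Proposition 2, one of the two gadgets therefore has error $\gg\epsilon$ at each

$$k\in[k_0+W/4,\ k_0+3W/4].\tag{18}$$

When $\sqrt{k_0}\ll1/\omega$, Lemma 5 implies (17). Otherwise it does not locate the collisions to within a period, and we use a coupling.

**Lemma 7.** *If a gadget and its twin are driven by the same sequence of sampled blocks, then (17) is likely.*

#### 4.2.4. Completing the Proofs

We may assume $\sigma\le1/10$.

If $\eta<1/(10\epsilon)$, take a single edge with zero vertex costs, zero diagonal costs and off-diagonal costs $\min(1,1/\eta)$. The slack vanishes at $0$, so the iterates never move. Their error is at least $0.4\min(1,1/\eta)>2\epsilon$. This proves both theorems for such $\eta$, so assume $\eta\ge1/(10\epsilon)$.

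*Proof of Theorem 2.* Let $K=\epsilon^{-4/3+\sigma}$. For each $k_0=\epsilon^{-3/4}(1+\delta/4)^j\le K$ with $j\ge0$, include a gadget and its twin with

$$p=\tilde\Theta(\epsilon^{1/3}),\qquad\omega=\tilde\Theta(\epsilon^{2/3-\sigma/4}),\qquad W=\delta k_0.$$

Conditions (C) hold, and $\sqrt{k_0}\ll1/\omega$. The intervals (18) cover $[2\epsilon^{-3/4},K]$.

For earlier iterations, add one more component with $\omega_0=\Theta(\epsilon^{0.9})$, $\rho=\Theta(\epsilon)$ and no wall. Define its costs directly from the version of $\tilde\mu$ obtained by propagating $t_o=1/6$ along arm 0. Its initial slack is $O(\epsilon^{0.9})$. Lemma 4 and Pinsker's inequality show that likely $t_o\ge1/7$ for all $k\le\epsilon^{-0.8}$. The proof of Lemma 3 then gives error $\Omega(\epsilon^{0.9})$.

There are $O(\log(1/\epsilon))$ components, each with $O(\log(1/\epsilon))$ edges. A union bound finishes the proof. ∎

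*Proof of Theorem 3.* If $K\le\epsilon^{-4/3+\sigma/2}$, apply Theorem 2. Otherwise take

$$p=\tilde\Theta(\epsilon^{-1+\sigma/4}/K),\qquad\omega=\tilde\Theta(\epsilon^{\sigma/2}K^{-\vartheta/2}),\qquad W=\delta K^\vartheta/4.$$

Choose $O(1)$ target times $k_0\in[K/4,K]$ whose intervals (18) cover $[K-K^\vartheta/2,K]$. Include a gadget and its twin for each. Up to polylogarithmic factors,

$$\omega p\ge\epsilon^{1-\sigma/4},\qquad\omega^2W\le\epsilon^\sigma,$$

$$\omega/p\le\epsilon^{1+\sigma/4}K^{2/3}\le\epsilon^{\sigma/4},\qquad\omega p^2W\le\epsilon^{\sigma-2}K^{-3/2}\le\epsilon^{\sigma/4}.$$

The other conditions in (C) are immediate.

Fix $k$ and a pair that covers it. Under the coupling of Lemma 7, likely one member has error $\gg\epsilon$ at time $k$. The sum of their expected errors is therefore $\gg\epsilon$. The coupling preserves the law of each member, so the same holds in the actual model. ∎

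## 5. Conclusion

We have shown that $4/3$ is the best exponent obtainable from a single iterate of accelerated message passing, and that the last iterate needs exponent at least $3/2$. Drawing the output index at random is thus a provable worst-case improvement. The exact exponent of the last iterate, between $3/2$ and $2$, remains open. Our models depend on $\epsilon$ and $\eta$, and our bounds do not cover restarts, primal averaging, or exact recovery under a tight relaxation.

## A. Omitted Proofs of Sections 2 and 3

### A.1. Proof of Lemma 1

We have $A_{k+1}=A_k+a_k$ and $A_{k+1}y_k=A_ku_k+a_kv_k$. Convexity gives

$$A_{k+1}f(y_k)\le A_kf(u_k)+a_kf(u^\circ)-a_k\langle\nu_k,v_k-u^\circ\rangle.$$

Expanding the square gives

$$\tfrac\gamma2\mathbb E_k\|v_{k+1}-u^\circ\|^2=\tfrac\gamma2\|v_k-u^\circ\|^2+a_k\langle\nu_k,v_k-u^\circ\rangle+\tfrac{a_k^2}{2\gamma}\mathbb E_k\|G_k\|^2.$$

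Add these and apply (3). ∎

### A.2. Proof of Lemma 2

Set $\Delta_o(3)=\nu^z/\omega_0$. Starting at the roots, solve

$$\Delta_j(J)-\Delta_i(I)=\langle\phi_e,\nu\rangle\tag{19}$$

on every edge except the last edges of arms 1 and 2. A pinning triangle determines the label-3 values at its vertices. Given $\Delta_i(3)$, a halving triangle determines $\Delta_i(1)$, $\Delta_{j'}(3)$ and $\Delta_j(3)=-\Delta_i(3)/2+O(\|\nu\|)$. A path edge determines the next label-3 value. Set undetermined label-1 values to zero, and choose label 2 to make each sum zero. All entries are $O(\|\nu\|+|\Delta_o(3)|)$.

By (8), the condition $\nu^X=0$ makes the residuals on the two remaining edges equal. The choice of $\Delta_o(3)$ makes a positive combination of them vanish. So (19) holds everywhere.

Equation (19) says that the required marginals $\Delta_i+\nu_{e,i}$ and $\Delta_j+\nu_{e,j}$ have equal totals on each allowed rectangle. A signed matrix $\Delta_e$ of comparable norm with these marginals therefore exists. This proves the first claim.

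By (8), $B^\top\mathbf n_X=0$ and $\|B^\top\mathbf n_z\|\le\omega_0$, which gives the upper bound on $\|B^\top u\|$. For the lower bound, apply the first claim to $\nu=\omega_0\zeta\mathbf n_z+r$:

$$\zeta^2+\|r\|^2=\langle B^\top u,\Delta\rangle\le\|B^\top u\|\cdot\tilde O(|\zeta|+\|r\|).\qquad∎$$

### A.3. Proof of Proposition 1

Entries of cost 1 have relative weight at most $e^{-\eta+4\|u\|_\infty}$, which gives the error term.

On allowed entries, each summand of $f$ is a log-moment generating function under $\bar\mu$. Their linear parts sum to $-\rho X$. The remainder $F$ depends only on $B^\top u$. Its Hessian at zero is a sum of variances comparable to $\|B^\top u\|^2$, since the allowed entries of $\bar\mu$ are bounded below. Lemma 2 gives the eigenvalue bounds. Derivatives of $F$ up to order four are $\tilde O(1)$, so these bounds persist near zero.

By the implicit function theorem, the minimizer $\bar r(\zeta)$ has derivatives $\tilde O(1)$ up to order three. Strong convexity gives $\|r-\bar r(\zeta)\|=\tilde O(\|\partial_rF\|)$. Taylor expansion of $U'(\zeta)=\partial_\zeta F(\zeta,\bar r(\zeta))$ now yields (10), where $\alpha$ is a Schur complement of $\nabla^2F(0)$.

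Let $M$ be the weight of the wall divided by the allowed weight on its edge. On that edge, $X\mathbf n_X+z\mathbf n_z$ equals $\langle w,u\rangle\phi_e$. This multiplies the ratio by $e^{\langle w,u\rangle}$, giving the formula for $M$. The formula for $\partial_\zeta F$ follows from (8). ∎

## B. Omitted Proofs of Section 4

We use a standard maximal inequality. Suppose $\Phi_0=0$, $\Phi_k\ge0$, and $\mathbb E_k\Phi_{k+1}\le(1+1/K)\Phi_k+b$ before a stopping time $S$. Then $(1+1/K)^{-k}\Phi_k+(K-k)b$ is a nonnegative supermartingale up to $K\wedge S$. Hence

$$\mathbb E\,\Phi_{K\wedge S}\le3Kb,\qquad\mathbb P\Big(\max_{k\le K\wedge S}\Phi_k\ge t\Big)\le\frac{3Kb}t.\tag{20}$$

Applying this at all dyadic horizons costs only a logarithmic factor.

### B.1. Proof of Lemma 4

Let $S$ be the first time that $D(u_k)$ or $D(y_k)$ exceeds $10^{-4}$. Before $S$, Pinsker's inequality keeps all entries of $\mu_i$ and $S_{e,i}$ above $1/25$. The update formulas then give $\|s_k\|=O(\|G_k\|)$. Define

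$$\Phi_k=A_kD(u_k)+\frac\gamma2\|v_k\|^2+\frac1{4\gamma}\sum_{j<k}a_j^2\|G_j\|^2.$$

Combine Lemma 1 at $u^\circ=0$ with (4) and the inequality $\varrho\|s_k\|\le\|G_k\|^2/(4\gamma)+\tilde O(\varrho^2)$. This gives

$$\mathbb E_k\Phi_{k+1}\le\Phi_k+a_k\langle\nu(0),v_k\rangle+\tilde O(\varrho^2a_k^2).\tag{21}$$

For a horizon $K'\ge k$, the middle term is at most $\Phi_k/K'+O(\varrho^2K'^3)$. By (20), likely $\Phi_k=\tilde O(\varrho^2k^4)$ for all $k\le K\wedge S$.

The function $D$ is convex and $O(1)$-smooth, with minimum $D(0)=0$. Therefore

$$D(y_k)\le2D(u_k)+O(\|v_k\|^2/a_k^2)=O(\Phi_k/A_k).$$

Thus $D(u_k)+D(y_k)=\tilde O(\varrho^2k^2)\ll1$, which forces $S>K$. Finally, (4) and Cauchy–Schwarz give $\|u_k\|=\tilde O(\max_{j\le k}\Phi_j^{1/2})$. ∎

### B.2. Proof of Lemma 5

Before $\tau\wedge T$, equation (11) gives $\nu^X_k=\rho+O(\epsilon^{100})$. Hence $\frac\gamma2(v_k^X)^2$ has conditional drift at least $a_k\rho v^X_k-O(\epsilon^{90})$. This cancels the middle term of (21). The nonnegative process

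$$\Phi_k'=\Phi_k-\tfrac\gamma2(v^X_k)^2$$

therefore has drift at most $\tilde O(\rho^2a_k^2)$. By (20), likely $\Phi'_k=\tilde O(\rho^2k^3)$ for all $k\le\tau\wedge T$. The same bound holds in expectation for the stopped process. Since $B^\top\mathbf n_X=0$, the bounds on $B^\top u_k$ and $B^\top y_k$ follow.

The predictable part of $v^X_k$ is $\rho(A_k-1)/\gamma+O(\epsilon^{90})$. Its stopped martingale part has second moment $\tilde O(\rho^2k^3)$, by the bound on $\mathbb E\Phi'$. Doob's inequality at dyadic horizons, followed by (4), gives

$$v_k=\frac{\rho k^2}{4\gamma}\mathbf n_X+\tilde O(\rho k^{3/2}),\qquad u_k=\frac{\rho k^2}{8\gamma}\mathbf n_X+\tilde O(\rho k^{3/2}).$$

These imply the formulas for $P_k$ and $y_k$, and so

$$\log M_k=\frac{w_1p}{2k_0}(k^2-k_0^2)+\tilde O(p\sqrt{k_0})\qquad(k\le\tau\wedge T).\tag{22}$$

By Lemma 4, $T$ likely reaches its cap, and then (22) forces $\tau<T$. Evaluating (22) at $\tau-1$ and $\tau$ locates $\tau$. ∎

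### B.3. Proof of Lemma 6

Let $\hat F=F-U\ge0$, and define

$$\mathcal H_k=\hat F(u_k)+\tfrac\gamma2\|P_k^r\|^2,\qquad\varphi_k=\omega p+M_k.$$

Move from $u_k$ to $y_k$ by changing $\zeta$ first and then $r$. The change in $\zeta$ is $\tilde O(\omega p)$. Equations (10) and (11), with strong convexity in $r$, give

$$\hat F(y_k)-\hat F(u_k)\le-\langle\nu^r_k,P^r_k\rangle-\tilde\Omega(\|P^r_k\|^2)+\tilde O(\varphi_k)\big(\|\nu_k\|+\|P^r_k\|+\varphi_k\big).$$

The gradient of $f-\hat F$ is $\tilde O(\varphi_k)$ between $y_k$ and $u_{k+1}$. So (3) gives

$$\hat F(u_{k+1})-\hat F(y_k)\le-\|G_k\|^2/\gamma+\tilde O(\varphi_k\|G_k\|).$$

By (5),

$$\tfrac\gamma2\big(\mathbb E_k\|P^r_{k+1}\|^2-\|P^r_k\|^2\big)\le\langle\nu^r_k,P^r_k\rangle+\frac{\mathbb E_k\|G_k\|^2}{2\gamma}+\tilde O(1/k_0)\big(\|P^r_k\|^2+\mathbb E_k\|G_k\|^2\big).$$

The inner products cancel when we add these inequalities. Using $\|\nu_k\|^2\le\mathbb E_k\|G_k\|^2$ and Young's inequality, we obtain

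$$\mathbb E_k\mathcal H_{k+1}\le\mathcal H_k-\tilde\Omega\big(\|P_k^r\|^2+\mathbb E_k\|G_k\|^2\big)+\tilde O(\varphi_k^2).$$

Next, sum the $X$ component of (5) over $[\tau,T')$ and take expectations. Equations (11) and (12) give $\mathbb E\sum M_k=\tilde O(p)$, and therefore $\mathbb E\sum M_k^2=\tilde O(p^3)$.

Lemma 5 gives $\mathcal H_\tau=\tilde O(\kappa^2)$. The expectation in the lemma is thus $\tilde O(\kappa^2+W\omega^2p^2+p^3)\ll p^2$. ∎

### B.4. Proof of Lemma 7

Stop both runs at $\tau\wedge\tau'$, or earlier if a bound of Lemma 4 or 5 fails. Let $\Delta u_k,\Delta v_k,\Delta y_k$ be the differences between the runs. Let $H$ be the Hessian at zero of $f_0=-\rho X+F$, and put

$$f_2(u)=\tfrac12\langle u,Hu\rangle,\qquad\Psi_k=A_kf_2(\Delta u_k)+\tfrac\gamma2\|\Delta v_k\|^2.$$

The block Hessian bounds hold for $f_2$, so Lemma 1 applies to it. Also $\|B^\top\Delta y_k\|=O(\sqrt{\Psi_k/A_k})$.

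The Hessian of $f_0$ at $y$ has the form $B\Sigma(y)B^\top$, where $\Sigma(y)=\Sigma(0)+O(\|B^\top y\|)$. Its diagonal blocks are bounded below on $\mathcal N$. The exact block step has derivative $-(\nabla^2f_0)_{bb}^{-1}(\nabla^2f_0)_{b,\cdot}$, evaluated after the step.

By Lemma 5, the differences therefore follow (2) for $f_2$, with errors in $s_k$ and $G_k$ of size

$$\tilde O(\kappa)\|B^\top\Delta y_k\|+\tilde O(M_k+M'_k+e^{-\eta/2}).$$

The second term accounts for all forbidden entries. Since $\sqrt{\Psi_k}$ is a seminorm of the differences, there is $\kappa'=\tilde O(\kappa)$ such that

$$\sqrt{\mathbb E_k\Psi_{k+1}}\le e^{\kappa'}\sqrt{\Psi_k}+\tilde O(k_0g_k),\qquad g_k:=\max_{j\le k}e^{\kappa'(k-j)}\big(M_j+M_j'+e^{-\eta/2}\big).$$

We always have $g_{k+1}\ge e^{\kappa'}g_k$. The $L^2$ norm of the stopped process $\sqrt{\Psi_k}/g_k$ thus grows by $\tilde O(k_0)$ per step. By Markov's inequality and a union bound, likely $\sqrt{\Psi_k}\le k_0^3g_k$ throughout.

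For $j\le\tau$, equation (22) and the definition of $\tau$ give

$$\log(M_j/M_\tau)\le\min\big\{0,\ -\Omega(p)(\tau-j)+\tilde O(p\sqrt{k_0})\big\}.$$

The twin satisfies the corresponding bound. Since $\kappa'\ll p$, $\kappa'\sqrt{k_0}\ll1$ and $\kappa'k_0\ll\eta$, we get $g_k=O(\epsilon^{100})$. Applying (4) to the differences now gives $\|\Delta y_k\|\le\epsilon^{80}$ up to $\tau\wedge\tau'$.

The wall parameters differ by $R'-R=(1+o(1))\,w_1p\,\pi/(2\omega)\gg1$. Hence $\tau<\tau'$, and

$$\log M'_\tau=\log M_\tau-(R'-R)+o(1).$$

By Lemma 5 and (5), $\log M'_k$ then increases by $(1+o(1))w_1p$ per step until $\tau'$. This proves (17). ∎
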